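# Universal Gambling Schemes and Their Surplus over Chaitin Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $x\in\{0,1\}^\infty$, let $x(n)$ be its first $n$ terms, and let $C$ denote prefix complexity. Cover's universal gambling scheme stakes $2^{-C(y)}$ on every finite string $y$. The capital $S$ that it keeps in play is enumerable, that is, effectively approximable from below. Write

$$S(x(n))=G(x(n))\,2^{\,n-C(x(n))}.$$

Cover proved that $G\ge 1$. We prove that on every sequence $x$:

1) $G(x(n))>n$ for all $n$ outside a set of density zero;

2) $G(x(n))\le r$ for only $O(r\log\log r)$ values of $n$, uniformly in $x$;

3) for recursive $t>0$, the ratio $G(x(n))/t(n)$ is unbounded if and only if $\sum 1/t(n)=\infty$.

No enumerable scheme can guarantee a factor of larger order than $n$ in 1). No enumerable scheme can guarantee a smaller order in 2): there is a matching lower bound at $r=2^j$ for all $j$ outside a set of density zero.

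For Cover's normalized scheme $b^*$ we obtain a converse to his theorem. Its capital on every string $y$ of length $n$ is $2^{\,n-C(y)+O(\log n)}$.

## 1. Introduction

The main theorem of Cover [4, Theorem 12] says that one gambling scheme earns at least $2^{n-C(y)}$ on every string $y$ of length $n$. The proof counts the proceeds of a single bet and ignores the other surviving bets. In this paper we determine how much those bets are guaranteed to add. We call the ratio of the capital to Cover's bound the *surplus*.

Levin [8] showed that there is a largest enumerable capital function, up to a constant factor. It is $2^{n-KM(y)}$, where $KM$ is the a priori complexity, and its surplus is $2^{C(y)-KM(y)}$. Solomonoff [7] compared a normalized form of it with Cover's scheme. On Martin-Löf random sequences the reciprocals of the surplus have a finite sum, by the ample excess lemma of Miller and Yu [6]. For arbitrary sequences, the best results we know are the following three.

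- Lempp, Miller, Ng and Turetsky proved that Levin's surplus tends to infinity on every sequence. The result is unpublished, and is reported in [2] without a rate.
- Andreev and Kumok [2, Theorem 2], answering a question of Miller, found a sequence on which the reciprocals of Levin's surplus have an infinite sum. They state no rate of divergence.
- They also showed [2, Proposition 1] that the sum is at most one for a certain measure computable from the halting problem. Their construction coincides with that of Cover's $b^*$.

The last result gives lower bounds on the surplus of $b^*$, but the second shows that the inequality behind them fails for every enumerable scheme. We prove a substitute inequality for Cover's enumerable scheme in Section 3, and deduce the main theorem, Theorem 3, in Section 4. These bounds also hold for Levin's scheme, where they appear to be new as well. Section 5 shows that they are sharp among enumerable schemes. Section 6 gives the converse for $b^*$.

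## 2. Preliminaries

We use the notation of [4]. The empty string is $\Lambda$, the length of $y$ is $\ell(y)$, and $z\sqsubseteq y$ means that $z$ is a prefix of $y$. We write $z\sqsubset y$ for a proper prefix. The Chaitin complexity $C(y)$, now usually written $K(y)$, is taken with respect to a fixed universal prefix machine. Logarithms are to base 2. Constants may depend on the machine, but never on the sequence $x$. Recursive numerical functions are rational valued.

**Definition:** A nonnegative function is *enumerable* if it is the limit of a nondecreasing recursive sequence of functions. A *capital function* is a function $V\ge0$ on strings with

$$V(\Lambda)\le1,\qquad V(y0)+V(y1)\le 2V(y). \tag{1}$$

The inequality allows the gambler to withdraw money from play. If $M(y)=2^{-\ell(y)}V(y)$, then the sum of $M$ over pairwise incomparable extensions of $z$ is at most $M(z)$. We use this fact repeatedly.

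**Definition:** The *surplus* of a function $V$ is $G_V(y)=V(y)/2^{\ell(y)-C(y)}$.

Put

$$m(y)=2^{-C(y)},\qquad Q(y)=\sum_{z\sqsupseteq y}m(z),\qquad S(y)=2^{\ell(y)}Q(y). \tag{2}$$

Then $S$ is an enumerable capital function. It is the money still in play when $m(z)$ is staked on each string $z$ and left to ride until $z$ ends. It is a lower bound for the capital of both schemes in the proof of [4, Theorem 12]. Its surplus is

$$G=G_S=Q/m\ge1 .$$

The only substantial outside result needed in our proofs is the coding theorem.

**Theorem 1 (Levin [5], Chaitin [3]).** If $u$ is enumerable and $\sum_y u(y)<\infty$, then $u\le c\,m$ for some constant $c$.

**Corollary 1:** Let $V$ be enumerable, with $\sum_{\ell(y)=n}V(y)\le2^n$ for all $n$. If $t>0$ is recursive and $\sum 1/t(n)<\infty$, there is a constant $c$ with

$$G_V(y)\le c\,t(\ell(y))\quad\text{for all } y. \tag{3}$$

**Proof:** Apply Theorem 1 to $u(y)=2^{-\ell(y)}V(y)/t(\ell(y))$. ∎

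**Remark:** Theorem 1 also shows that every enumerable capital function has bounded surplus on the incomparable strings $0^n1$. An improvement of Cover's bound by a factor tending to infinity must therefore allow exceptional times. The problem is to bound their number.

## 3. An inequality valid on every sequence

**Definition:** A *profile* is a function $F(n,r)\ge0$ of integers $n\ge0$ and $r\ge1$ which is nonincreasing in $r$ and satisfies $\sum_r F(n,r)\le1$ for each $n$.

For real $r>0$ we set $F(n,r)=F(n,\lceil r\rceil)$. Thus $F\le1$ and $\int_0^\infty F(n,r)\,dr\le1$.

**Theorem 2.** Let $F_j$, $j\in\mathbb Z$, be a uniformly recursive family of profiles. There is a constant $c\ge1$ such that, for all $j$ and all $x\in\{0,1\}^\infty$,

$$\sum_{n\ge0}F_j\big(n,\;c\,G(x(n))\big)\le C(j)+1. \tag{4}$$

The proof places a small extra stake wherever the inequality appears to fail, and shows that the total of these stakes is finite. By Theorem 1, Cover's scheme already contains them, up to a constant factor. Repairing violated constraints and charging the cost to a potential is a standard method for online covering problems; see [1].

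**Proof:** Choose recursive approximations $m_s$, nondecreasing in $s$, which are positive on strings of length at most $s$ and zero elsewhere, and such that $m_s(y)=m(y)$ for each $y$ and all large $s$. Define $Q_s$ from $m_s$ as in Eq. (2), and let

$$\delta_s=2^{-s}\min_{\ell(z)\le s}m_s(z).$$

Fix $j$ and an integer $k\ge0$, and write $F=F_j$. We enumerate a function $u=u_{j,k}$ in stages, starting from zero. At any moment of stage $s$, put

$$U(z)=\sum_{y\sqsupseteq z}u(y),\qquad f(z)=F\Big(\ell(z),\frac{Q_s(z)+U(z)}{m_s(z)}\Big)\quad(\ell(z)\le s).$$

As long as some $y$ with $\ell(y)\le s$ satisfies

$$\prod_{z\sqsubseteq y}\big(1+f(z)\big)>1+2^k, \tag{5}$$

add $\delta_s$ to $u(y)$ for the first such $y$, and recompute $U$ and $f$. Call this a *step*. When no such $y$ remains, go to stage $s+1$.

To bound the total stake, keep two accounts $A(z)$ and $P(z)$ at each string, both initially zero. In a step at $y$, use the values of $f$ before the step to define, for $z\sqsubseteq y$,

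$$w(z)=\delta_s\prod_{z\sqsubset z'\sqsubseteq y}\big(1+f(z')\big)=\delta_s+\sum_{z\sqsubset z'\sqsubseteq y}f(z')\,w(z'). \tag{6}$$

The second equality follows by telescoping. Add $w(z)$ to $A(z)$, and add $f(z)w(z)$ to $P(z)$. Since $f\le1$, we have $w(z)\le2^s\delta_s\le m_s(z)$. By Eq. (6), every step preserves the identity

$$A(z)=U(z)+\sum_{z'\sqsupset z}P(z'). \tag{7}$$

We claim that $P\le m_s$ after every step of stage $s$. Assume the claim for all earlier steps, and fix $z$. Consider any step, up to and including the present one, made at an extension of $z$. Suppose it belongs to stage $s'\le s$. Just before that step $P\le m_{s'}$, so Eq. (7) gives

$$A(z)+w(z)\le U(z)+Q_{s'}(z).$$

Since $F$ is nonincreasing and $m_{s'}(z)\le m_s(z)$, it follows that

$$f(z)\,w(z)\le\int_{A(z)}^{A(z)+w(z)}F\Big(\ell(z),\frac{v}{m_s(z)}\Big)\,dv. \tag{8}$$

The intervals of integration for different steps do not overlap. Summing Eq. (8) gives $P(z)\le m_s(z)$, which proves the claim.

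By Eqs. (5) and (6), a step increases $\sum_zP(z)$ by

$$\delta_s\Big(\prod_{z\sqsubseteq y}(1+f(z))-1\Big)>2^k\delta_s .$$

But $\sum_z P(z)\le\sum_z m(z)\le1$. Hence every stage ends, and $\sum_yu_{j,k}(y)\le2^{-k}$.

The function $\sum_j\sum_{k\ge C(j)}u_{j,k}$ is enumerable and has sum at most $\sum_j2^{1-C(j)}\le2$. By Theorem 1 it is at most $c_0m$ for some $c_0$.

Now take $k=C(j)$ and $c=1+c_0$. Throughout the construction, $Q_s+U\le cQ$. Given $y$, choose $s$ so large that $m_s=m$ on all prefixes of $y$. At the end of stage $s$, Eq. (5) is false, and so

$$\prod_{z\sqsubseteq y}\Big(1+F_j\big(\ell(z),cG(z)\big)\Big)\le1+2^{C(j)}\le 2^{C(j)+1}.$$

Take logarithms, use $\log(1+a)\ge a$ for $0\le a\le1$, and let $y$ run through the prefixes of $x$. ∎

**Remark:** Since profiles are nonincreasing, Theorem 2 remains true with $G_V$ in place of $G$ whenever $V$ is at least a constant multiple of $S$. This includes Levin's capital function.

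## 4. The surplus of the universal scheme

We can now prove the main theorem.

**Theorem 3.** For every recursive $t>0$ there is a constant $c$ with the following property. For every $x\in\{0,1\}^\infty$ and every $\lambda>0$,

$$S(x(n))>\lambda\,t(n)\,2^{\,n-C(x(n))} \tag{9}$$

for all $n$ outside a set $X$ satisfying

$$\sum_{n\in X}\frac1{t(n)}\le c\,\lambda\log\big(2+|\log\lambda|\big). \tag{10}$$

**Proof:** For integers $r\ge1$, let $F_j(n,r)=1/(2^jt(n))$ if $r\le2^jt(n)$, and let $F_j(n,r)=0$ otherwise. These are profiles. Let $c_1$ be their constant in Theorem 2, and put $j=\lceil\log(2c_1\lambda)\rceil$.

Let $X$ be the set where Eq. (9) fails. For $n\in X$,

$$\lceil c_1G(x(n))\rceil\le2c_1G(x(n))\le2^jt(n).$$

Thus Eq. (4) gives $\sum_{n\in X}1/t(n)\le2^j(C(j)+1)$. Finally, $2^j\le4c_1\lambda$ and $C(j)\le2\log(2+|j|)+O(1)$. ∎

**Corollary 2 (A factor of $n$):** For every $x$ and $\lambda$, the set of $n$ with $G(x(n))\le\lambda n$ has density zero. Also, for each $\varepsilon>0$ there is a $\lambda>0$ such that, for all $x$ and $N$, this set contains at most $\varepsilon N$ of the integers below $N$.

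**Proof:** Take $t(n)=n+1$. A set on which $\sum1/(n+1)$ converges has density zero. If the sum is at most $\varepsilon$, the set has at most $\varepsilon N$ elements below $N$. The right side of Eq. (10) tends to zero with $\lambda$. ∎

For a capital function $V$, define

$$N_V(r)=\sup_x\#\{n: G_V(x(n))\le r\}.$$

**Corollary 3 (Counting the poor times):** $N_S(r)=O(r\log\log r)$ as $r\to\infty$. Consequently, every sequence has at most $O(2^j\log j)$ prefixes $y$ with $C(y)-KM(y)\le j$, for $j\ge2$.

**Proof:** Take $t=1$ and $\lambda=r$. For the second statement, use the maximality of Levin's capital function. ∎

**Corollary 4 (A series test):** For every $x$ and every recursive $t>0$,

$$\limsup_{n\to\infty}\frac{G(x(n))}{t(n)}=\infty\quad\Longleftrightarrow\quad\sum_n\frac1{t(n)}=\infty .$$

**Proof:** If the series diverges, Eq. (10) shows that Eq. (9) holds infinitely often for each $\lambda$. If it converges, apply Corollary 1. ∎

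For example, the surplus exceeds $n\log n\log\log n$ infinitely often on every sequence. On Martin-Löf random sequences the corresponding test for Levin's scheme follows from [6].

**Corollary 5 (Comparison with other schemes):** Let $V$ be as in Corollary 1. On every sequence,

$$S(x(n))\ge V(x(n))/\log^2n$$

for all $n$ outside a set of density zero.

**Proof:** Corollary 1 gives $G_V(x(n))\le cn\log^2n$ for $n\ge2$. Apply Corollary 2 with $\lambda=c$. ∎

Thus at most times Cover's scheme is within $2\log\log n$ doublings of Levin's. The same is true of its comparison with any enumerable family of schemes that are told the horizon $n$ in advance.

## 5. Limits on all enumerable schemes

Throughout this section, $V$ is an enumerable capital function and $M(y)=2^{-\ell(y)}V(y)$. Thus $G_V=M/m$. We first show that the factor $n$ in Corollary 2 has the best possible order.

**Theorem 4.** If $h(n)\to\infty$, there is a sequence $x$ on which the set $\{n:G_V(x(n))\ge n\,h(n)\}$ has lower density zero.

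**Proof:** Fix a string $\sigma$. For all $j$ and all $0\le i<2^j$, put weight $2^{-j}M(\sigma0^j1)$ on $\sigma0^j10^i$. The weights are enumerable and sum to at most one. By Theorem 1,

$$G_V(\sigma0^j10^i)\le c_\sigma2^j .$$

Given $\varepsilon>0$, for large $j$ we have $c_\sigma2^j<nh(n)$ whenever $n\ge\varepsilon2^j$. So $\sigma$ has a proper extension on which $G_V<nh(n)$ for all but a fraction $2\varepsilon$ of the prefixes. Repeat with this extension in place of $\sigma$, letting $\varepsilon\to0$. ∎

The next two constructions place weights on strings while watching the enumeration of $M$. As in the game of Andreev and Kumok [2], a subtree is abandoned when $M$ has committed too much to it. The following lemma turns such a construction into a bound on the surplus.

**Lemma.** Fix a string $\sigma$ and $\kappa>0$. Suppose an algorithm, given an integer $B\ge2$ and a string $z$, places nonnegative rational weights of total at most $B^{-2}$ on strings. Suppose that whenever it halts, the total $\mu$ satisfies

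$$\varepsilon_B\le\mu\le M(z)/\kappa,$$

where $\varepsilon_B\in(0,1]$ depends only on $B$. Then there is a constant $c$ such that, for every $B$, some $z\sqsupset\sigma$ has these properties:

- $\ell(z)\le c\,(B+\log(1/\varepsilon_B))$;
- the run on $(B,z)$ never halts;
- that run puts weight at most $c\,m(y)$ on each string $y$.

**Proof:** Let $z_{B,q}=\sigma0^B1\bar q$, where $\bar q$ is a prefix code for $q$ of length $O(1+\log q)$. For all $B$ in parallel, run the algorithm on $z_{B,1},z_{B,2},\dots$, starting each run when the previous one halts.

The strings $z_{B,q}$ are pairwise incomparable, so all halting runs together place weight at most $1/\kappa$. For each $B$, therefore, some run with $q\le1+1/(\kappa\varepsilon_B)$ never halts. These runs together place at most $\sum B^{-2}<1$. Apply Theorem 1 to the sum of all the weights placed. ∎

We now show that the factor $\log\log r$ in Corollary 3 is necessary. The construction uses the same weight to test many values of $r$.

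**Theorem 5.** There is a constant $c$ such that

$$N_V(2^j)\ge 2^j(\log j)/c$$

for all $j$ outside a set of density zero.

**Proof:** Call $(T,E)$ *admissible* if $T\ge2$ is a power of two and $E$ is a set of $T2^{T-1}$ powers of two, any two of which differ by a factor of at least $T$. Fix such a pair. For a power of two $H$, put

$$e(H)=\#\{L\in E: TL\le H\},\qquad v(H)=\frac{e(H)}{T2^T}\le\frac12 .$$

The *block of height $H$* is the tree of binary words of length less than $H$. We define a procedure Build$(H,z,w)$ that copies this block into the extensions of $z$. If it halts, the following will hold.

(i) Each word $\beta$ of the block has an image $\hat\beta\sqsupseteq z$, on which weight $w2^{-\ell(\beta)}$ has been placed. For a bit $a$, the image of $\beta a$ extends $\hat\beta a$. We call this weight *live*; its total is $Hw$. All other weight placed by the call is *dead*, and $D$ denotes its total.

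(ii) There is a finite set $Z$ of extensions of $z$ such that the members of $Z$ and the images of the words of length $H-1$ are all pairwise incomparable.

(iii) $v(H)\,Hw\le D\le\sum_{y\in Z}M(y)$.

*The procedure.* If $H=1$, put weight $w$ on $\hat\Lambda=z$, and let $Z=\emptyset$.

If $H>1$, let $L=H/T$ when $H/T\in E$, and let $L=H/2$ otherwise. Divide the block into sub-blocks of height $L$. *Layer $i$* consists of the sub-blocks whose roots have length $iL$. To build the sub-block with root $\beta$ in *round* $\rho\in\{0,1\}$ means to call Build$(L,z',w2^{-\ell(\beta)})$ with the *base*

$$z'=z\rho\ \text{ if }\beta=\Lambda,\qquad z'=\hat\gamma a\rho\ \text{ if }\beta=\gamma a .$$

Within a round, sub-blocks are built in order of layers, so that $\hat\gamma$ is available.

If $H/T\notin E$, build all sub-blocks in round 1. If $H/T\in E$, there are $T$ layers, and we proceed as follows.

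1. Call a sub-block of layer $i$ *early* if its root has zeros in positions $L,2L,\dots,iL$. Build the early sub-blocks in round 0. Let $W_i$ and $D_i$ be the live and dead weights of these calls in layers $i,\dots,T-1$. Then
$$2^{-i}Lw\le W_i=Lw\sum_{k=i}^{T-1}2^{-k}\le2^{1-i}Lw. \tag{11}$$
2. Wait until, for some $i$, the sum of $M$ over the bases of the early sub-blocks of layer $i$ is seen to exceed $2W_i$.
3. For this $i$, if $D_i\le W_i$, discard the copies in layers $i,\dots,T-1$. All their weight becomes dead. If $D_i>W_i$, discard nothing.
4. In round 1, build every sub-block that now has no copy.

In all cases, $Z$ consists of the sets returned by the calls that were not discarded, together with the discarded bases of layer $i$, if any.

*Verification.* We use induction on $H$. Property (i) is immediate.

For (ii), each surviving sub-block is attached at $z$ or at a string $\hat\gamma a$, where $\hat\gamma$ is a last-level image in the preceding layer. It replaces that point of attachment by pairwise incomparable extensions. A discarded base of layer $i$ and the base of its replacement differ in their last bit. So incomparability is preserved layer by layer.

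The upper bound in (iii) holds for the surviving calls by induction. The discarded calls have total weight $W_i+D_i\le2W_i$, which is covered by the bases added to $Z$.

For the lower bound, each surviving call has dead weight at least $v(L)$ times its live weight. This suffices if $H/T\notin E$, since then $v(H)=v(L)$. If $H/T\in E$, there is a further dead weight of at least $W_i/2$: either $W_i$ was discarded, or $D_i>W_i\ge v(L)W_i+W_i/2$. By Eq. (11),

$$W_i/2\ge2^{-T}Lw=Hw/(T2^T).$$

The spacing of $E$ gives $e(H)=e(L)+1$, and (iii) follows.

*A run that never halts.* Let $B=2,3,\dots$ index the admissible pairs. Given $B$ and $z$, run Build$(H,z,w)$ with

$$H=T\max E,\qquad w=2^{-|E|}/(HB^2).$$

Sub-blocks are built at most twice at $|E|$ levels of the recursion and once at the others. The total weight is therefore at most $2^{|E|}Hw=B^{-2}$. Since $v(H)=1/2$, a halting run has total weight

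$$Hw\le Hw+D\le3D\le3M(z).$$

The Lemma gives a constant $c_1$, independent of $(T,E)$, and a run that never halts and whose weights are at most $c_1m$.

Some call in this run waits forever in step 2. From now on $L\in E$ and $w$ refer to that call. Choose a random word $\beta$ of length $TL-1$, with zeros at the multiples of $L$ and independent fair bits elsewhere.

For $iL\le n<(i+1)L$, the prefix $\beta(n)$ is uniform over $2^{n-i}$ words. Their images are pairwise incomparable and extend the early bases of layer $i$. Since the wait never ends, $M$ sums to at most $2W_i$ over these images. Hence

$$\mathbb E\left[\frac{M(\widehat{\beta(n)})}{w2^{-n}}\right]\le\frac{2^i}{w}\,2W_i\le4L .$$

By Markov's inequality, each of these $TL$ ratios is at most $8L$ with probability at least $1/2$. For some $\beta$, at least $TL/2$ of them are at most $8L$. The corresponding images are distinct prefixes of one string, and each has $G_V\le8c_1L$.

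Fix an integer $a\ge0$ with $2^a\ge8c_1$. We have shown that every admissible pair satisfies

$$N_V(2^aL)\ge TL/2\quad\text{for some }L\in E. \tag{12}$$

*Counting the exceptions.* Let $X_T=\{j\ge0:N_V(2^{j+a})<T2^{j-1}\}$. If $X_T$ had $T2^{T-1}\log T$ elements, then every $(\log T)$-th one would supply the exponents of an admissible $E$ violating Eq. (12). Thus $|X_T|\le4^T$.

For large $n$, choose a power of two $T$ with $\frac18\log n<T\le\frac14\log n$. All but $\sqrt n+a$ of the integers $1\le j\le n$ then satisfy

$$N_V(2^j)\ge T2^{j-a-1}\ge2^{j-a-4}\log j .$$

This proves the theorem. ∎

**Remark:** The exceptional set cannot be removed. The proof of Theorem 3 gives $N_S(2^j)=O(2^j(C(j)+1))$, which is smaller when $j$ is simple.

The next theorem finds one string on which the surplus is small at many scales at once. Its recursion, with a small weight at the root followed by a succession of subgames, is adapted from [2].

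**Theorem 6.** For every string $\sigma$ there is a constant $c$ with the following property. For each $B\ge2$, some string of length at most $cB\log B$ has distinct prefixes $y_1,\dots,y_B\sqsupset\sigma$, not necessarily in order of length, such that

$$G_V(y_j)\le c\,j\qquad(1\le j\le B). \tag{13}$$

**Proof:** Put $h=3B$. Call $d\in\{1,\dots,B\}^h$ *good* if, for every $j\le B$, at least $j$ of its entries are at most $j$. For a uniformly random $d$, let $Y_j$ count the entries that are at most $j$. Then

$$\Pr\{Y_j<j\}\le2^{j-1}\,\mathbb E\,2^{-Y_j}=2^{j-1}\Big(1-\frac j{2B}\Big)^{3B}\le\tfrac12\big(2e^{-3/2}\big)^j<2^{-j-1}.$$

For a word $d$ of length at most $h$, let $p(d)$ be the fraction of its completions that are good. The estimate shows that $p(\Lambda)\ge1/2$.

Let $w_i=B^{-4}(B(B+2))^{-i}$ and $k=\lceil\log(B^2(B+2))\rceil$. For $d$ of length $i$, the procedure Visit$(y,d)$ puts weight $w_i$ on $y$ and continues as follows.

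- If $i<h$, it runs phases $a=1,\dots,B$ and then returns. In phase $a$ it calls Visit$(yv,da)$ repeatedly, until the weight placed during the phase is at least $w_i$. Each call uses a word $v\in\{0,1\}^k$ not used before at $y$.
- If $i=h$ and $d$ is not good, it returns.
- If $i=h$ and $d$ is good, it waits until some call in progress, say at $y'$, is seen to have $M(y')$ greater than the total weight placed since that call began. That call returns at once, and the calls inside it are dropped.

A phase makes at most $B(B+2)$ calls, so there are enough words $v$. By downward induction on $i$, a phase places at most $(1+1/B)w_i$, and a whole call places at most $(B+2)w_i$. In particular, a call that is in phase $a$ has placed at most $(a+2)w_i$.

We claim that a call which returns after placing total weight $\mu$ satisfies

$$M(y)\ge\Big(\frac B{B+2}\Big)^{h-i}p(d)\,\mu. \tag{14}$$

If it returns because of a wait, then $M(y)>\mu$. If $i=h$ and $d$ is not good, then $p(d)=0$. Otherwise it has completed all its phases, and all its direct subcalls have returned. These were made at incomparable extensions of $y$, so by induction

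$$M(y)\ge\Big(\frac B{B+2}\Big)^{h-i-1}\sum_{a=1}^Bp(da)\,w_i=\Big(\frac B{B+2}\Big)^{h-i-1}p(d)\,Bw_i .$$

Since $\mu\le(B+2)w_i$, Eq. (14) follows.

Now $(B/(B+2))^{3B}\ge e^{-6}$ and $(B+2)w_0\le B^{-2}$. The Lemma therefore applies to Visit$(z,\Lambda)$, with $\kappa=e^{-6}/2$ and $\varepsilon_B=B^{-4}$.

The run that it supplies waits forever at a good word $d$, with calls in progress at strings $z_0\sqsubset\dots\sqsubset z_h$. Hence, for $i<h$,

$$M(z_i)\le(d_{i+1}+2)\,w_i\le3c\,d_{i+1}\,m(z_i).$$

The $j$-th smallest entry of $d$ is at most $j$, which gives Eq. (13). Finally, $\ell(z_h)=\ell(z)+hk=O(B\log B)$. ∎

Theorems 2 and 6 give the exact order of the sum in Miller's question.

**Theorem 7.** The following hold for $G$, and also for the surplus of Levin's capital function.

a) There is a constant $c$ such that, for all large $N$,

$$\frac{\log N}{c}\le\max_x\sum_{n<N}\frac1{G(x(n))}\le c\log N. \tag{15}$$

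b) Let $\psi\ge0$ be recursive and nonincreasing on the positive integers. If $\sum_r\psi(r)<\infty$, then $\sum_n\psi(\lceil G(x(n))\rceil)$ is bounded uniformly in $x$. Otherwise this sum is infinite for some $x$.

**Proof:** We use only Theorems 2 and 6 and the fact that the surplus is bounded away from zero. All three apply to both capital functions.

a) Let $H_n=\sum_{r\le(n+2)^2}1/r\le3\log(n+2)$. Apply Theorem 2 to the profile that equals $1/(rH_n)$ for $r\le(n+2)^2$ and vanishes for larger $r$. The terms $1/G(x(n))$ with $\lceil cG(x(n))\rceil>(n+2)^2$ have a bounded sum. Therefore

$$\sum_n\frac1{G(x(n))\log(n+2)}=O(1)$$

uniformly in $x$, which gives the upper bound. For the lower bound, apply Theorem 6 with $\sigma=\Lambda$ and $B=\lfloor\sqrt N\rfloor$.

b) Suppose $\sum\psi\le A$, where $A$ is a positive integer. For $j\ge1$, the functions $F_j(n,r)=\psi(\lceil r/j\rceil)/(jA)$ are profiles; put $F_j=0$ for other $j$. Apply Eq. (4) with one fixed $j\ge c$.

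If $\sum\psi=\infty$, then $\sum_j\psi(cj)=\infty$ for every positive integer $c$. By Theorem 6, every string has an extension along which the sum increases by at least one. Repeating this gives $x$. ∎

## 6. The normalized scheme

Cover's scheme $b^*$ keeps all its money in play and bets in the proportions

$$b^*(a\mid y)=\frac{Q(ya)}{Q(y0)+Q(y1)}.$$

This is [4, Eq. (65)], normalized as described in the proof there. Since $Q(y0)+Q(y1)=Q(y)(1-1/G(y))$, its capital is

$$S^*(x(n))=\frac{S(x(n))}{Q(\Lambda)}\prod_{k<n}\Big(1-\frac1{G(x(k))}\Big)^{-1}. \tag{16}$$

Corollary 1 requires enumerability, so it does not bound $S^*$. Bounding the factors of Eq. (16) separately would allow their product to grow exponentially. Theorem 7 shows that its largest growth is polynomial.

**Theorem 8.** There are constants $c$ and $\theta>0$ with the following properties.

a) For every string $y$ of length $n$,

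$$2^{\,n-C(y)}\le S^*(y)\le(n+2)^c\,2^{\,n-C(y)}. \tag{17}$$

b) For every enumerable capital function $V$, infinitely many strings $y$ satisfy $S^*(y)\ge\ell(y)^\theta\,V(y)$.

**Proof:** a) The left inequality is Cover's. By Theorem 1, $m(y0)\ge\gamma\,m(y)$ for some $\gamma>0$, so $G\ge1+\gamma$. Consequently

$$-\ln\Big(1-\frac1G\Big)\le\frac1{G-1}\le\frac{1+1/\gamma}{G}.$$

By Eq. (15), the product in Eq. (16) is at most a fixed power of $n+2$. By Corollary 1, $G(y)=O((n+2)^2)$. This proves Eq. (17).

b) By Eq. (15), there is a $\theta>0$ such that, for every large $N$, some sequence $x$ has $\sum_{k<N}1/G(x(k))\ge2\theta\ln N$. On this sequence, the product in Eq. (16) is at least $N^{2\theta}$ for all $n\ge N$.

Corollary 2, with $\varepsilon=1/3$, gives a fixed $\lambda>0$ and some $n\in[N,2N)$ with $G(x(n))>\lambda n$. Corollary 1 gives $G_V(x(n))\le c_Vn\log^2n$. Hence

$$S^*(x(n))\ge\frac{\lambda N^{2\theta}}{c_V\log^2n}\,V(x(n))\ge n^\theta\,V(x(n))$$

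when $N$ is large. ∎

## 7. Conclusions

On every sequence, Cover's enumerable scheme earns $\log n$ more doublings than his theorem promises, except on a set of times of density zero. The number of times at which it gains at most $j$ extra doublings is $O(2^j\log j)$. For all $j$ outside a set of density zero, no enumerable scheme has a better worst-case order. Normalization adds at most $O(\log n)$ further doublings, so $n-C$ describes the logarithm of the capital of $b^*$ from above as well as from below, to within $O(\log n)$.

We do not know whether $N_S(2^j)$ has order $2^jC(j)$ for every large $j$.
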